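# Reducing the Overlap Penalty in Window-Based Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic difficulty in rule learning is that different rules share their false positives. Koriche bounded the error of greedy covering in a bias window by a logarithmic factor times the sum of the optimal error and a penalty for this overlap. The aim of this study is to determine how small the penalty can be made. Consider a window with $m$ rules, and a reference theory with $h$ rules, any two of which share false positives on at most a fraction $\beta$ of the sample. Elementary counting gives greedy covering the penalty $h^2\beta/2$. We divide this penalty by any $s\ge1$, keeping the logarithmic factor, in time $m^{O(s\log m)}$. For polylogarithmic $s$, this time is nearly optimal under the Exponential Time Hypothesis. In polynomial time, we show that a factor $m^a$ on the optimal error allows the penalty to be divided by $m^{a+(1-o(1))a^2}$ as $a\to0$. Both terms of this exponent are optimal under the Dense versus Random conjecture.

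## 1 INTRODUCTION

Window-based learning [14] asks for a disjunction of rules, taken from a restricted relational language, that makes as few errors as possible on a sample. If no negative example is covered by two rules, this is a weighted covering problem, and the greedy method is essentially the best available [7, 9]. In general, however, a false positive is counted once, no matter how many rules cover it. A good theory may therefore consist of rules which all look poor in isolation.

Koriche [14, Theorem 4] measures this effect by two parameters. The first is the largest number $\alpha$ of positives covered by one rule. The second is the largest fraction $\beta$ of the sample formed by the common negatives of two rules. For the greedy theory $G$ and an optimal theory $H$ with $h$ rules, his bound on the empirical error $d$ is

$$d(G,E)\le\ln(\alpha)\left(d(H,E)+\beta^{1/(\sqrt h\log h)}\right).$$

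The last term, the *overlap penalty*, is below $1/2$ only when $\beta<2^{-\sqrt h\log h}$.

Later work treats the problem as Positive-Negative Partial Set Cover [16], or through the related Red-Blue Set Cover, and offers two kinds of guarantee. The first kind depends on the number $m$ of available rules. The ratio $\tilde O(m^{1/2})$ of Peleg [19] was improved to $\tilde O(m^{1/3})$ by Chlamtáč, Makarychev and Vakilian [6]. A similar ratio was already known for learners that may leave the hypothesis space [2]. The second kind depends on the reference theory, as in the ratio $\tilde O(h)$ of Juba, Li and Miller [13] for a one-sided variant. Neither kind benefits from small overlaps. Chvátal's analysis [7] combined with a standard count does benefit, and already replaces Koriche's penalty by $h^2\beta/2$. We take this folklore bound as the baseline to beat.

Our contribution has three components.

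- An algorithm that trades time for penalty. For every $\ell\ge1$, it runs in time $m^{O(\ell)}|E|^{O(1)}$ and guarantees
$$d(G,E)\le(3+\ln\alpha)\left(d(H,E)+\frac{h^2\beta}{2}\min\left\{1,\frac{\ln(m/h)}{\ell}\right\}\right).$$
- A polynomial-time algorithm that trades ratio for penalty. For every fixed $a\in(0,1/2]$, it guarantees
$$d(G,E)\le O(1+\ln\alpha)\left(m^a\,d(H,E)+m^{-a-\psi}h^2\beta\right),\qquad\psi=\frac{a^2}{(1+\sqrt a)^2}.$$
The baseline gives this inequality only with $\psi=0$.
- Conditional lower bounds showing that the first trade-off is nearly optimal, and that the second is optimal to second order in $a$.

Both algorithms return theories inside the window, and both guarantees use only the overlaps among the rules of $H$.

Section 2 fixes the notation and proves the baseline. The two algorithms are given in sections 3 and 4, and the lower bounds in section 5. Section 6 lists what remains open.

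## 2 WINDOWS AND OVERLAPS

### 2.1 Notation

Fix a sample $E$, with positives $P$ and negatives $N$, and a bias window $[x,k]$. Let $\mathcal R$ be the set of rules with at most $x$ variables and $k$ literals, and let $m=|\mathcal R|$. A rule $R$ covers the positives $P(R)$ and the negatives $N(R)$, and $\mathcal R_e$ is the set of rules covering the example $e$. For a fixed window, these sets are computable in polynomial time [14]. We regard them as the input and use no other property of the rules.

A hypothesis is a set $H\subseteq\mathcal R$, read as a disjunction. We write $N(H)=\bigcup_{R\in H}N(R)$. The number of examples misclassified by $H$ is $\mathrm{err}(H)$, and $d(H,E)=\mathrm{err}(H)/|E|$. We assume that $\alpha=\max_R|P(R)|\ge1$, since otherwise the empty hypothesis is optimal. Put $\eta=\sum_{i=1}^{\alpha}1/i\le1+\ln\alpha$.

**Definition 1.** *The* overlap *$b(H)$ of a hypothesis $H$ is the maximum of $|N(R)\cap N(R')|$ over distinct $R,R'\in H$, and is $0$ if $|H|\le1$. Its* relative overlap *is $\beta_H=b(H)/|E|$.*

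Clearly $\beta_H\le\beta$.

### 2.2 Greedy Covering

The algorithm LEARN of [14] repeatedly selects a rule minimizing the quotient of newly covered negatives by newly covered positives. It stops when no quotient is below $1$. The following facts are standard.

**Proposition 2.**

1. *Let $T\subseteq N$, let $u_R\ge0$ for $R\in\mathcal R$, and put $\mu_e=\sum_{R\in\mathcal R_e}u_R$. The hypothesis $G$ returned by* LEARN *on $E\setminus T$ satisfies, on the whole of $E$,*
$$\mathrm{err}(G)\le\sum_{e\in P}\max(0,1-\mu_e)+|T|+\eta\sum_{e\in N\setminus T}\mu_e.$$
2. *If $X$ is a set of $n$ rules, $t=|N(X)|$ and $b=b(X)$, then*
$$\sum_{R\in X}|N(R)|\le t+\min\{n^2b/2,\ n\sqrt{bt}\}.$$

*Proof.* For property 1, give each positive $e$ a price $\pi_e\le1$. This is the quotient of the step that first covers $e$, or $1$ if $e$ is never covered. The prices sum to the number of errors on $E\setminus T$.

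List the positives of a rule $R$ in the order in which they are priced. When the $i$-th from the end is priced, the quotient of $R$ is at most $|N(R)\setminus T|/i$. By the selection rule or the stopping rule, the price is no larger. Hence $\sum_{e\in P(R)}\pi_e\le\eta|N(R)\setminus T|$. Now sum the inequality $\pi_e\le\max(0,1-\mu_e)+\mu_e\pi_e$ over $P$, and add $|T|$.

For property 2, let $D_e\ge1$ be the number of rules of $X$ covering $e\in N(X)$. Then $\sum_eD_e(D_e-1)\le n^2b$. So $\sum_e(D_e-1)$ is at most $n^2b/2$, and at most $n\sqrt{bt}$ by Cauchy–Schwarz. □

Taking $T=\varnothing$ and $u$ the indicator of $H$ gives the baseline

$$d(G,E)\le\eta\left(d(H,E)+\min\left\{h^2\beta_H/2,\ h\sqrt{\beta_H\,d(H,E)}\right\}\right).\tag{1}$$

For any $a$, the square-root term is at most $m^ad(H,E)+m^{-a}h^2\beta_H$.

## 3 TRADING TIME FOR PENALTY

Proposition 2 suggests conceding a set $T$ of negatives before running LEARN. Ideally, $T$ consists of the negatives that the unknown theory covers many times. We find a substitute with a linear program in the style of Sherali and Adams [21].

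The program is rounded by conditioning, a technique from [3, 20] which is applied to dense constraint problems in [15]. In our setting, the cost of one negative may depend on arbitrarily many rules. We therefore bound it from below by the quadratic inequalities of Dawson and Sankoff [8], and choose which inequality to use only after conditioning. The overlap bound then turns all the quadratic terms together into one bounded function of two rules.

Let $\ell,h\ge1$ and $b,\tau\ge0$ be integers. The program $\mathrm{LP}_\ell(h,b,\tau)$ has a variable $y_A\ge0$ for each $A\subseteq\mathcal R$ with $|A|\le\ell+1$. It also has a variable $c_{A,e}\ge0$ for each $e\in E$ and each $A$ with $|A|\le\ell-1$. For the latter sets, write

$$M_{A,e}=\sum_{R\in\mathcal R_e}y_{A\cup\{R\}},\qquad Q_{A,e}=\sum_{R,R'\in\mathcal R_e,\ R\ne R'}y_{A\cup\{R,R'\}},$$

where the second sum is over ordered pairs. The following constraints are imposed whenever their variables exist.

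- (L1) $y_\varnothing=1$, and $y_A=0$ if $b(A)>b$.
- (L2) $y_{A\cup\{R\}}\le y_A$ for all $R$, and $\sum_{R\in\mathcal R}y_{A\cup\{R\}}=h\,y_A$.
- (L3) $c_{A,e}\ge y_A-M_{A,e}$ for $e\in P$.
- (L4) $c_{A,e}\ge\dfrac{2M_{A,e}}{j+1}-\dfrac{Q_{A,e}}{j(j+1)}$ for $e\in N$ and $j=1,\dots,2m+1$.
- (L5) $\sum_{e\in E}c_{A,e}\le\tau\,y_A$.

The resulting algorithm appears in figure 1.

> **Input:** A sample $E$, a window $[x,k]$ and an integer $\ell\ge1$.
>
> 1. record the output of LEARN on $E$;
> 2. for all $1\le h\le m$ and $0\le b,\tau\le|E|$ such that $\mathrm{LP}_\ell(h,b,\tau)$ is feasible, compute a solution and perform step 3;
> 3. for each $A$ with $|A|\le\ell-1$ and $y_A>0$, set $T=\{e\in N:\eta M_{A,e}\ge y_A\}$ and record the output of LEARN on $E\setminus T$;
> 4. return the recorded hypothesis with the fewest errors on $E$;

**Figure 1:** CONDITION$(E,x,k,\ell)$

**Theorem 3.** *Let $G$ be the output of* CONDITION$(E,x,k,\ell)$. *For every hypothesis $H$ with $h\ge1$ rules,*

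$$d(G,E)\le(3+\ln\alpha)\left(d(H,E)+\frac{h^2\beta_H}{2}\min\left\{1,\frac{\ln(m/h)}{\ell}\right\}\right).$$

*Proof.* The first term of the minimum follows from step 1 and (1). For the second, let $b=b(H)$ and $\tau=\mathrm{err}(H)$.

*Feasibility.* Set $y_A=1$ if $A\subseteq H$, and $y_A=0$ otherwise. Set $c_{A,e}=y_A$ if $H$ misclassifies $e$, and $c_{A,e}=0$ otherwise. Only (L4) needs checking, and only for $A\subseteq H$ and a negative covered by $D\ge1$ rules of $H$. It holds because $D$ and $j$ are integers and

$$1-\frac{2D}{j+1}+\frac{D(D-1)}{j(j+1)}=\frac{(D-j)(D-j-1)}{j(j+1)}\ge0.$$

From now on, $(y,c)$ is the solution that the algorithm computes for $(h,b,\tau)$.

*Conditioning.* Give the sequence $(R_1,\dots,R_{\ell+1})\in\mathcal R^{\ell+1}$, with repetitions allowed, the probability $y_{\{R_1,\dots,R_{\ell+1}\}}/h^{\ell+1}$. By (L1) and (L2), this is an exchangeable distribution. After a prefix whose set of rules is $A$, the next rule is $R$ with probability $y_{A\cup\{R\}}/(hy_A)\le1/h$.

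Let $\mathsf H_i$ be the entropy of $R_i$ given $R_1,\dots,R_{i-1}$, in natural units. Then $\ln h\le\mathsf H_i\le\ln m$. By exchangeability, the mutual information of $R_i$ and $R_{i+1}$ given $R_1,\dots,R_{i-1}$ equals $\mathsf H_i-\mathsf H_{i+1}$. For $i=1,\dots,\ell$, these quantities sum to at most $\ln(m/h)$. Hence there is a prefix of positive probability and length at most $\ell-1$, after which the next two rules have mutual information

$$I\le\ln(m/h)/\ell.$$

Let $A$ be the set of rules in this prefix, and put

$$u_R=\frac{y_{A\cup\{R\}}}{y_A},\qquad\mu_e=\frac{M_{A,e}}{y_A},\qquad\nu_e=\frac{Q_{A,e}}{y_A},\qquad c_e=\frac{c_{A,e}}{y_A}.$$

The next two rules have the joint law $p(R,R')=y_{A\cup\{R,R'\}}/(h^2y_A)$. The product of its marginals is $q(R,R')=u_Ru_{R'}/h^2$.

*The quadratic terms.* For $e\in N$, let $j_e=\lfloor2\mu_e\rfloor+1\le2m+1$ and $w_e=1/(j_e(j_e+1))\le1/2$. We claim that

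$$\sum_{e\in N}w_e\nu_e\le2\sum_{e\in N}w_e\mu_e^2+\frac{h^2bI}{2}.\tag{2}$$

If $b=0$, every $\nu_e$ vanishes by (L1). Otherwise, for distinct rules sharing at most $b$ negatives, define

$$\varphi(R,R')=\frac2b\sum_{e\in N(R)\cap N(R')}w_e,$$

and let $\varphi=0$ on all other pairs. Then $0\le\varphi\le1$. By (L1), distinct rules sharing more than $b$ negatives have probability zero under $p$. Thus

$$\mathbb E_p\varphi=\frac{2}{bh^2}\sum_{e\in N}w_e\nu_e,\qquad\mathbb E_q\varphi\le\frac{2}{bh^2}\sum_{e\in N}w_e\mu_e^2.$$

Since $I=\mathbb E_p\ln(p/q)$ and $\exp(\varphi)\le1+2\varphi$, Jensen's inequality gives

$$\mathbb E_p\varphi-I=\mathbb E_p\ln\frac{q\exp(\varphi)}{p}\le\ln\mathbb E_q\exp(\varphi)\le2\,\mathbb E_q\varphi.$$

This proves (2).

*Rounding.* Apply (L4) with $j=j_e$, sum over $N$, and use (2). We obtain

$$\sum_{e\in N}c_e+\frac{h^2bI}{2}\ \ge\ \sum_{e\in N}\frac{\mu_e(2j_e-2\mu_e)}{j_e(j_e+1)}\ \ge\ \sum_{e\in N}\frac{\mu_e}{1+2\mu_e}.$$

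For the last step, the numbers $2j_e-2\mu_e$ and $1+2\mu_e$ lie in $[j_e,j_e+1]$ and sum to $2j_e+1$. Their product is therefore at least $j_e(j_e+1)$.

For every $\mu\ge0$ we have $(1+2\mu)\min(1,\eta\mu)\le(\eta+2)\mu$. Let $G'$ be the hypothesis recorded for $A$ in step 3. Proposition 2, (L3) and (L5) now give

$$\mathrm{err}(G')\le\sum_{e\in P}c_e+\sum_{e\in N}\min(1,\eta\mu_e)\le(\eta+2)\left(\tau+\frac{h^2b\ln(m/h)}{2\ell}\right).$$

Dividing by $|E|$ completes the proof. □

The algorithm is deterministic. It solves $O(m|E|^2)$ programs of size $m^{O(\ell)}|E|^{O(1)}$, so its running time is $m^{O(\ell)}|E|^{O(1)}$. Taking $\ell=\lceil s\ln m\rceil$ divides the greedy penalty by $s$ in time $2^{O(s\ln^2m)}|E|^{O(1)}$.

In particular, the penalty can be removed altogether. If $d(H,E)>0$ and $\ell\ge h^2\beta_H\ln(m/h)/(2\varepsilon\,d(H,E))$, then

$$d(G,E)\le(1+\varepsilon)(3+\ln\alpha)\,d(H,E).$$

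For fixed $\varepsilon$, this takes quasi-polynomial time whenever $h^2\beta_H/d(H,E)$ is polylogarithmic, however many rules $H$ has.

## 4 TRADING RATIO FOR PENALTY

We now insist on polynomial time and allow a factor $m^a$ on the reference error. A constant number of conditioning steps is too few for the previous analysis. Instead, we concede different negatives for different groups of rules, and organize these choices in a tree.

The groups are built by taking neighborhoods and applying thresholds, as in the log-density method of [4, 5]. The analysis partitions the reference theory by repeatedly removing a most concentrated part, in the spirit of density-restoring partitions [11].

Fix $a\in(0,1/2]$ and set

$$\psi=\frac{a^2}{(1+\sqrt a)^2},\qquad\omega=\frac\psi2,\qquad L=1+\left\lceil\frac2{\sqrt a}\right\rceil,\qquad\Delta=\frac{2a}{L+1},\qquad z_i=i\Delta.$$

Note that $z_L<1$. Let $\delta\in(0,a]$ be a small constant depending on $a$, and let $J=\lceil1/\delta\rceil$. For a nonempty $W\subseteq\mathcal R$ and $e\in N$, let $F_W(e)=|W\cap\mathcal R_e|/|W|$.

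**Definition 4.** *The* panes *of rank $0$ are the singletons of $\mathcal R$ and the nonempty sets $\{R:|N(R)|\le r\}$, for $r\ge0$. The panes of rank $\rho+1$ are the nonempty sets*

$$\{R\in W:|N(R)\cap T|\ge j\},\qquad T=\{e\in N:F_W(e)\le\phi,\ F_{W'}(e)\ge\phi'\},\tag{3}$$

*where $W,W'$ are panes of rank $\rho$, the numbers $\phi,\phi'$ are real, and $j\ge0$ is an integer. A* core *is a set $\{e\in N:F_W(e)>\phi\}$, where $W$ is a pane of rank $J^L$ and $\phi$ is real.*

Taking $j=0$ shows that a pane of rank $\rho$ also has every larger rank. Each pair $W,W'$ yields $O(m^3)$ distinct sets (3). So there are $m^{O(1)}$ cores, and they can be listed in polynomial time. The algorithm of figure 2 uses them to build a tree $\mathcal T$. All subtrees below contain the root.

> **Input:** A sample $E$ and a window $[x,k]$.
>
> 1. discard the positives covered by no rule;
> 2. build the prefix tree of all sequences of at most $L$ cores, where the edge entering $(T_1,\dots,T_i)$ costs $|T_i|$;
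> 3. below each node $(T_1,\dots,T_L)$, add a leaf for each rule $R$, at cost $|N(R)\setminus(T_1\cup\dots\cup T_L)|$; this leaf *serves* the positives in $P(R)$;
> 4. for each positive, add below the root a leaf of cost $1$ serving that positive only;
> 5. using [10], find an approximately cheapest subtree serving all positives, and return the rules at its leaves;

**Figure 2:** PANES$_a(E,x,k)$

The main point is that $\mathcal T$ contains a cheap subtree for every theory with few false positives and small overlap.

**Lemma 5.** *If $\delta$ is small enough in terms of $a$, the following holds for all large $m$. Let $X$ be a set of $n\ge1$ rules, and let $C>0$ satisfy*

$$|N(X)|\le m^{\delta-a}C,\qquad n^2b(X)\le m^{a+\psi+\delta}C.$$

*Then some subtree of $\mathcal T$ of cost at most $(L+1)C$ has leaves for at least $n/4$ rules of $X$.*

*Proof.* Write $A\preceq B$ if $A\le m^{c\delta}B$ for large $m$, where $c$ depends only on $a$. The constants in $O(\delta)$ also depend only on $a$. Put

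$$b=b(X),\qquad q=\lceil C/n\rceil,\qquad r=4m^{\omega+\delta}C/n.$$

Then $r/q\preceq m^\omega$ and $b/q\preceq m^{a+\psi}/n$. Let $W_0=\{R:|N(R)|\le r\}$ and $S_0=X\cap W_0$. Proposition 2 gives $\sum_{R\in X}|N(R)|\le rn/2$, so $|S_0|\ge n/2$.

*Step 1: nested partitions.* We construct *cells* $(S,W,\rho)$ at levels $0,\dots,L$, where $\varnothing\ne S\subseteq W\subseteq W_0$ and $W$ is a pane of rank $\rho$. At each level, the sets $S$ partition $S_0$. A cell of level $i$ will satisfy

$$|S\cap V|\le m^\delta|S|\,(|V|/|W|)^{z_i}\quad\text{for all panes }V\subseteq W_0\text{ of rank }\rho+J^{L-i}.\tag{4}$$

The only cell of level $0$ is $(S_0,W_0,0)$, for which (4) is trivial.

To split a cell $(S,W,\rho)$ of level $i<L$, start with $Y=S$. For $0\le j\le J$, let $\sigma_j$ be the maximum of $|Y\cap V|/|V|^{z_{i+1}}$ over the panes $V\subseteq W_0$ of rank $\rho+jJ^{L-i-1}$. Since $1\le\sigma_0\le\dots\le\sigma_J\le m$, some $j<J$ has $\sigma_{j+1}\le m^\delta\sigma_j$. Let $W'$ attain $\sigma_j$, and put $S'=Y\cap W'$. Create the child $(S',W',\rho+jJ^{L-i-1})$, remove $S'$ from $Y$, and repeat until $Y$ is empty.

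The child satisfies (4) by the choice of $j$, and its rank is less than $\rho+J^{L-i}$. The quantity $\rho+J^{L-i}$ does not increase along a branch, so all ranks are at most $J^L$. Since $W$ was a candidate for $W'$, we also have

$$|S'|\ge|Y|\,(|W'|/|W|)^{z_{i+1}}.\tag{5}$$

*Step 2: a consequence of (4).* Every nonempty $W'\subseteq W_0$ has $\sum_eF_{W'}(e)\le r$. Take a cell $(S,W,\rho)$ of level $i\ge1$, a pane $W'\subseteq W_0$ of rank less than $\rho+J^{L-i}$, and $\phi,\phi'>0$. Let $T$ be as in (3), so that $|T|\le r/\phi'$. The sets $V_j=\{R\in W:|N(R)\cap T|\ge j\}$ satisfy

$$\sum_{j\ge1}|V_j|/|W|=\sum_{e\in T}F_W(e)\le r\phi/\phi'.$$

Each nonempty $V_j$ is a pane to which (4) applies. By concavity, for every integer $u\ge1$,

$$\frac1{|S|}\sum_{R\in S}\min(u,|N(R)\cap T|)=\sum_{j=1}^u\frac{|S\cap V_j|}{|S|}\le m^\delta u^{1-z_i}(r\phi/\phi')^{z_i}.\tag{6}$$

*Step 3: the subtree.* Give each cell of level $i\ge1$ the core $\{e:F_W(e)>rn/(C|S|)\}$. It has at most $C|S|/n$ elements, so all these cores together cost at most $LC$.

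Call $R\in S_0$ *good* if fewer than $q$ of its negatives lie outside the $L$ cores on its branch, and *bad* otherwise. The leaves of the good rules cost at most $n(q-1)\le C$ in total. It therefore suffices to show that at least $n/4$ rules are good.

Suppose not. Then at least $n/4$ rules are bad. For each of them, select exactly $q$ of its negatives outside the cores on its branch. This gives a set $\Pi$ of at least $qn/4$ pairs $(R,e)$. For a cell with rule set $S$, let

$$f_S(e)=|\{R\in S:(R,e)\in\Pi\}|/|S|,\qquad\text{so that}\qquad\sum_ef_S(e)\le q.$$

*Step 4: a typical pair.* Draw $(R,e)$ uniformly from $\Pi$. Let $(S_i,W_i,\rho_i)$ be the cell of level $i$ with $R\in S_i$. Put $s_i=|S_i|$, $f_i=f_{S_i}(e)$ and $F_i=F_{W_i}(e)$, all of which are positive. A given cell $S$ and negative $e$ occur with probability $|S|f_S(e)/|\Pi|$. We claim that each of the following holds with probability $1-O(m^{-\delta})$.

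- (a) $m^a/n\preceq f_i$, for $0\le i\le L$.
- (b) $F_i\preceq m^\omega/s_i$, for $1\le i\le L$.
- (c) $f_i\preceq f_{i+1}(m^\omega F_i/F_{i+1})^{z_i}$, for $1\le i<L$.
- (d) $f_i-1/s_i\preceq(m^{a+\psi}/n)^{1-z_i}(m^\omega F_i)^{z_i}$, for $1\le i\le L$.
- (e) $(|W_i|/|W_{i-1}|)^{z_i}\preceq s_i/s_{i-1}$, for $1\le i\le L$.

For (a), (c) and (d), we bound an expectation and apply Markov's inequality with the factor $m^\delta$.

Claim (a) follows from $\mathbb E[1/f_0]\le n|N(X)|/|\Pi|\le4nm^{\delta-a}$ and $\mathbb E[f_0/f_i]\le nq/|\Pi|\le4$. Claim (b) always holds, because $e$ avoids the cores on the branch.

For (c), fix a cell $(S,W,\rho)$ of level $i$ and a child $(S',W',\rho')$. Split the negatives with $f_{S'}(e)>0$ into $O(\log^2m)$ classes of the form $\phi/2<F_W(e)\le\phi$ and $\phi'\le F_{W'}(e)<2\phi'$. Each rule has at most $q$ selected negatives. So (6) with $u=q$ bounds the sum of $f_S$ over one class by $m^\delta q(r\phi/(q\phi'))^{z_i}$. Consequently

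$$\sum_{e:\,f_{S'}(e)>0}f_S(e)\,\big(F_{W'}(e)/F_W(e)\big)^{z_i}\preceq q\,m^{\omega z_i}.$$

Multiply by $|S'|/|\Pi|$ and sum over the cells of level $i+1$. This gives $\mathbb E[(f_i/f_{i+1})(F_{i+1}/F_i)^{z_i}]\preceq m^{\omega z_i}$.

For (d), the left side is zero if $b=0$, so assume $b\ge1$. Fix a bad rule $R$ and its cell $(S,W,\rho)$ of level $i$. Split its selected negatives into $O(\log m)$ classes $\phi/2<F_W(e)\le\phi$. Apply (6) with $W'=\{R\}$, $\phi'=1$ and $u=b$. Here $T\subseteq N(R)$, so every other rule of $S$ covers at most $b$ elements of $T$. The sum of $f_S(e)-1/|S|$ over one class is therefore at most $m^\delta b^{1-z_i}(r\phi)^{z_i}$. Averaging over the $q$ selected negatives gives $\mathbb E[(f_i-1/s_i)/F_i^{z_i}]\preceq(b/q)^{1-z_i}(r/q)^{z_i}$.

For (e), fewer than $m^{-\delta}|S|$ rules of a cell $S$ are assigned to a child at a time when $|Y|<m^{-\delta}|S|$. These rules have total probability at most $4m^{-\delta}$ at each level. For all other rules, (5) gives (e).

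Since $L$ is constant, for large $m$ we can fix one pair satisfying all the claims.

*Step 5: the contradiction.* Let $p_i=\log_m(s_0/s_i)$, a nondecreasing sequence with $p_0=0$. Put

$$g_i=\max(0,a-p_i),\qquad Z=\Delta\sum_{i=1}^Lg_i.$$

We first bound $Z$ from above. By (a), $s_if_i\ge m^{a-p_i-c\delta}$ for some $c=c(a)$. Take $\delta<a/(c+1)$, and let $l$ be the last level with $p_l\le a-(c+1)\delta$. Then $g_i=O(\delta)$ for $i>l$. Also $s_lf_l\ge2$, so $f_l\le2(f_l-1/s_l)$. If $l\ge1$, chaining (a), (c) and (d) gives

$$\frac{m^a}{n}\preceq f_1\preceq\left(\frac{m^{a+\psi}}{n}\right)^{1-z_l}m^{\omega(z_1+\dots+z_l)}\prod_{i=1}^lF_i^{\Delta}.$$

By (b), $F_i\preceq m^{\omega+p_i}/n$. The powers of $n$ cancel because $l\Delta=z_l$. Taking logarithms and using $\psi=2\omega$, we get

$$\Delta\sum_{i=1}^l(a-p_i)\le\psi+\omega\sum_{i<l}z_i+O(\delta).$$

Hence, also when $l=0$,

$$Z\le\psi\left(1+\frac{aL(L-1)}{2(L+1)}\right)+O(\delta).\tag{7}$$

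We next bound $Z$ from below. We have $0\le g_{i-1}-g_i\le p_i-p_{i-1}$, so (e) gives

$$\sum_{i=1}^L\frac{g_{i-1}-g_i}{z_i}\le\log_m\frac{|W_0|}{|W_L|}+O(\delta)\le1+O(\delta).$$

Use summation by parts, together with $g_0=a$, $(L+1)\Delta=2a$ and $z_i\ge2a-a^2/z_i$. This yields

$$Z+\Delta a=\sum_{i=1}^Lz_i(g_{i-1}-g_i)+2ag_L\ge2a^2-a^2(1+O(\delta)).$$

Thus $Z\ge a^2(L-1)/(L+1)-O(\delta)$. Comparing with (7),

$$a^2\le\psi\left(\frac{L+1}{L-1}+\frac{aL}{2}\right)+O(\delta).$$

But $(L+1)/(L-1)\le1+\sqrt a$ and $aL/2<\sqrt a+a$. The bracket is therefore strictly less than $(1+\sqrt a)^2=a^2/\psi$. For small enough $\delta$, this is a contradiction. □

Step 5 of figure 2 is a group Steiner problem on a tree, with one group of leaves for each positive. We use the theorem of Garg, Konjevod and Ravi [10]. For $K$ groups of size at most $B$, with $B,K\ge2$, it gives a randomized polynomial-time algorithm with the following guarantee. With probability at least $1/2$, the algorithm finds a subtree meeting all groups whose cost is $O(\log B\log K)$ times the minimum.

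**Theorem 6.** *For every fixed $a\in(0,1/2]$, there is a randomized polynomial-time algorithm whose output $G$ satisfies, with probability at least $1/2$ and for every hypothesis $H$,*

$$d(G,E)\le O(1+\ln\alpha)\left(m^a\,d(H,E)+m^{-a-\psi}\,|H|^2\beta_H\right).$$

*The implied constant depends only on $a$.*

*Proof.* If $m$ is below the threshold of lemma 5, use exhaustive search. Otherwise run PANES$_a$. The discarded positives are errors of every hypothesis, so we may ignore them. At most $m\alpha$ groups remain, each of size $m^{O(1)}$. A subtree serving all positives pays at least once for each error of the hypothesis it defines.

Put $C=m^{-\delta}(m^a\,\mathrm{err}(H)+m^{-a-\psi}|H|^2b(H))$. If $C=0$, the leaves for $H$ below the sequence of empty cores serve all positives at no cost. Otherwise, lemma 5 applies to every nonempty $X\subseteq H$. Apply it repeatedly to the rules of $H$ that have no leaf yet. After $O(\log m)$ rounds, every rule of $H$ has one. Add the unit-cost leaves of the positives missed by $H$, of which there are at most $\mathrm{err}(H)\le C$.

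The union of these subtrees serves all positives and costs $O(C\log m)$. Hence $\mathrm{err}(G)=O(C\log^2m\,\log(m\alpha))$. The factor $m^{-\delta}$ in $C$ absorbs the powers of $\log m$. □

For example, suppose that $h^2\beta_H=m^{2a+\psi}d(H,E)$ with $a<1/3$. Ignoring logarithms, (1) gives the ratio $m^{a+\psi/2}$ and [6] gives $m^{1/3}$. Theorem 6 gives $m^a$, which is polynomially smaller than both.

## 5 LOWER BOUNDS

We now examine how far the two trade-offs can be improved. The hard instances are described as set systems, with a list of rules and the examples they cover.

Any such system can be realized in the window $[1,1]$. Introduce one nullary predicate per listed rule, true in the examples that the rule covers. Give the examples distinct tags, using $\lambda=O(\log|E|)$ further nullary predicates with $2^{\lambda-1}>|E|$. For each of the $2^\lambda$ tags, add a negative example in which all rule predicates are false. Every unlisted rule of the window now covers more negatives than there are positives. A hypothesis using such a rule can thus be replaced by the empty one. Error counts and overlaps of listed hypotheses are unchanged, and the window has $2m+O(\log|E|)$ rules.

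### 5.1 Running Time

The Exponential Time Hypothesis (ETH) implies that, for every $\gamma>0$, 3SAT instances of size $n$ cannot be decided in time $2^{O(n^{1-\gamma})}$ [12].

A *projection game* is a bipartite graph $(U,V)$ in which each edge $uv$ carries a map from the labels of $u$ to those of $v$. A labeling satisfies the edge if it agrees with this map. We use the theorem of Moshkovitz and Raz [18], in its biregular form (see [17]), with soundness $\sigma=1/\ln^2n$. It transforms a formula of size $n$ into a biregular game with $n^{1+o(1)}$ edges. The label sets and the construction time are at most $2^{\mathrm{polylog}\,n}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\sigma$.

The reduction below groups vertices into blocks, an idea related to birthday repetition [1, 15].

**Theorem 7.** *Assume ETH. Fix $c>0$ and $\varepsilon\in(0,1/2]$, and let $s=\ln^cm$. No deterministic algorithm running in time $2^{O((s\ln^2m)^{1-\varepsilon})}|E|^{O(1)}$ guarantees, for all $H$,*

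$$d(G,E)\le O(1+\ln\alpha)\left(d(H,E)+|H|^2\beta_H/s\right).$$

*Proof.* Put $\theta=(1+3\gamma)/(2+c)$, with $\gamma>0$ so small that $2\theta+4\gamma<1$ and $(1+3\gamma)(1-\varepsilon)<1-\gamma$. Given such an algorithm, we decide the game above in time $2^{n^{1-\gamma+o(1)}}$.

If one side has at most $n^{1-\gamma}$ vertices, enumerate its labelings and optimize each vertex of the other side separately. Otherwise, all degrees are at most $D=n^{\gamma+o(1)}$.

*Blocks.* Say that two vertices of $U$ *conflict* if they have a common neighbor, and let $g=\lceil n^\theta\rceil$. We partition $U$ into blocks of size at most $g$, with at most one conflicting pair between any two blocks.

Process the vertices in turn, keeping the current blocks contracted in the conflict graph. Add the next vertex to a non-full block at distance at least $3$ from it, or open a new block if there is none. This never creates parallel edges. At most $2gD^4$ blocks lie within distance $2$ of the vertex. So the final number of blocks is

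$$h\le|U|/g+2gD^4+1\le n^{1-\theta+o(1)}.$$

*The instance.* The negatives are the pairs formed by a vertex of $V$ and one of its labels. Each $u\in U$ contributes $\lceil|V|/(\sigma|U|)\rceil$ positives. There is one rule for each labeling of each block. It covers the positives of the block, and the negatives obtained by projecting its labels along all incident edges. If necessary, add rules covering nothing so that $\ln m\ge g$.

Then $\ln m=n^{\theta+o(1)}$ and $\ln\alpha=O(\ln n)$. Since $s\ln^2m=n^{1+3\gamma+o(1)}$, building the instance and running the algorithm fit in the allowed time.

*Satisfiable formulas.* A perfect labeling gives a hypothesis $H$ with one rule per block, $\mathrm{err}(H)=|V|$ and $b(H)\le D$. Since $s\ge n^{c\theta}$, we have $h^2D/s\le n^{1-2\gamma+o(1)}\le|V|$. The algorithm therefore makes at most $K|V|$ errors, for some $K=O(\ln n)$.

*The converse.* Suppose that $G$ makes at most $K|V|$ errors. For large $n$, at most a fraction $K\sigma\le1/4$ of $U$ lies in blocks with no rule in $G$. Label every other block according to one of its rules in $G$. Give each $v\in V$ a random label among those whose negatives $G$ covers, if there are any. At most a quarter of $V$ has more than $4K$ such labels. By biregularity, at least half of the edges are each satisfied with probability at least $1/(4K)$. Since $1/(8K)>\sigma$ for large $n$, the formula is satisfiable. □

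Thus, for every polylogarithmic $s$ of this form, the exponent $s\ln^2m$ of section 3 cannot be replaced by any smaller fixed power of itself. Taking $\varepsilon=1/2$ also shows that no polynomial-time algorithm can keep the logarithmic factor and divide the greedy penalty by $\ln^cm$.

### 5.2 Polynomial Time

We use the Hypergraph Dense versus Random conjecture of Chlamtáč, Dinitz and Makarychev [5], for randomized algorithms. Fix an integer $r$ and $1<\gamma'<\gamma<r$, and let $v^{\gamma'}\le n^{\gamma/2}$. The conjecture states that no polynomial-time algorithm distinguishes, with high probability, the following $r$-uniform hypergraphs on $n$ vertices.

- *Random:* each edge is present independently with probability $n^{\gamma-r}$.
- *Dense:* some $v$ vertices induce a hypergraph of average degree at least $v^{\gamma'-1}$.

The reduction is the one of [5, 6]. We add only the accounting of the penalty.

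**Theorem 8.** *Assume this conjecture. Let $0<a<1/4$ and $\kappa>(1-\sqrt{1-4a})/2$. No randomized polynomial-time algorithm achieves the guarantee of theorem 6 with $m^{-\kappa}$ in place of $m^{-a-\psi}$.*

*Proof.* Choose $z$ with $(1-\sqrt{1-4a})/2<z<\min(\kappa,1/2)$. Then $a/z+z<1$ and $2-\kappa/z<1$. Fix $\varepsilon\in(0,1/4)$ such that $a/z+z+\varepsilon$ and $2-\kappa/z$ are both less than $1-\varepsilon$. Take

$$\gamma=1/z,\qquad\gamma'=1/(z+\varepsilon),\qquad v=\lceil n^{z+\varepsilon}\rceil,\qquad r=\lceil\gamma/\varepsilon\rceil.$$

These parameters are admissible because $\gamma>2$.

Answer "dense" if the number of edges is not within a factor $2$ of its mean in the random model. Otherwise, let the vertices be the negatives and the edges be the rules, so that $m=\Theta(n^{1/z})$. Create $h=\lfloor n/r\rfloor$ positives, and let each rule cover $\lceil2\ln n\rceil$ independent uniform draws from them. Put $u=\lfloor n^{1-\varepsilon}\rfloor$.

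In the dense case, fix $h$ edges inside the $v$ vertices. With probability $1-O(1/n)$, they cover all positives. They have at most $v$ false positives and overlap at most $r$. The best of $n$ runs of the algorithm then has, with high probability, an error count of

$$O(\log n)\left(n^{a/z+z+\varepsilon}+n^{2-\kappa/z}\right)=o(u).$$

In the random case, a fixed set of $u$ vertices spans at most $u^rn^{\gamma-r}\le1$ edges in expectation. Some such set spans $2u$ edges with probability at most $n^u/(2u)!=o(1)$. Outside this event, a hypothesis with at most $u$ false positives has fewer than $2u$ rules. It therefore misses at least $h-O(u\log n)>u$ positives. So every hypothesis makes more than $u$ errors, and the two cases are distinguished. □

The threshold of theorem 8 is $a+a^2+O(a^3)$, while theorem 6 attains $a+a^2-O(a^{5/2})$.

## 6 CONCLUSION

Overlap between rules can be paid for in error, in time or in ratio. With a logarithmic ratio and polynomial time, the penalty $h^2\beta$ is essentially the right one under ETH. Beyond polynomial time, it can be divided by any factor, at a cost that is nearly optimal for polylogarithmic factors. With a small polynomial ratio, it can be reduced polynomially below the greedy guarantee.

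Several questions remain. Theorems 6 and 8 agree only to second order, and the exact trade-off for a fixed $a$ is open. Theorem 7 concerns the overlap inside the reference theory, so faster algorithms may exist when all rules of the window have small overlaps. Finally, the polynomial in theorem 6 has a very large degree, and we make no practical claim for it. A combinatorial replacement for the linear program of section 3 would be a natural first step towards experiments.
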